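\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Pk}{\mathcal{P}_k}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Vote}{\mathsf{Vote}}
\newcommand{\Ext}{\mathsf{Extend}}
\newcommand{\Step}{\mathsf{Step}}
\newcommand{\Guess}{\mathsf{Guess}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\title{How to Make a Computation Robust:\\
The Price of Adaptivity with a Low-Degree Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Kalai, and Xi identified two settings in which a weak verifier can check an oracle-aided computation without debate: the computation is robust to a constant fraction of wrong oracle answers, or the oracle is a low-degree polynomial. One assumption concerns the computation and the other the oracle, and they have been treated separately.

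We show that the second setting reduces to the first, and we determine the price. Over a large field, every computation that makes $\ell$ queries in $d$ adaptive rounds to a polynomial of degree $k$ can be compiled, deterministically and efficiently, to tolerate any constant fraction below $1/2$ of adversarial answers. Up to logarithmic factors, the optimal worst-case number of queries is
\[
k\ell\cdot\min\big\{k,\;2^{\Theta(\sqrt{\log d})}\big\}.
\]
The lower bound is unconditional and applies to all deterministic compilers. In contrast, $O(k\ell)$ queries suffice with fresh randomness. The upper bound of $2^{O(\sqrt{\log d})}$ on the price of adaptivity holds for every class of oracles whose nonadaptive queries can be made robust.
\end{abstract}

\section{Introduction}

An AI system working on a long task consults outside sources many times, and its supervisor can afford to repeat only a few of these consultations. Take an agent that answers a research question by making thousands of database lookups, choosing each in light of the previous results. One misreported lookup can misdirect all the work that follows. Why should a supervisor who makes a handful of lookups trust the conclusion?

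Viewing the source as an oracle, one would like an interactive proof for oracle-aided computation. With a single prover this is impossible in general \cite{BCG25}. Debate adds a second prover and trusts one of the two to be honest \cite{ICA18,BIP24}. Chen, Kalai, and Xi \cite{CKX26} found two settings where one prover suffices. In the first, the computation is \emph{$\eps$-robust}: its output survives arbitrary changes to an $\eps$ fraction of the oracle answers. In the second, the computation is arbitrary and the oracle is a low-degree polynomial, such as the low-degree extension of a database.

Robustness is a demanding hypothesis, and \cite{CKX26} leave open when redundancy can supply it. Repetition does not. If each of $\ell$ queries is asked equally often, then corrupting every copy of one query costs only a $1/\ell$ fraction of the answers. A low-degree oracle has much more redundancy, but an adaptive computation does not know in advance which values it needs to protect. This leads to our question:

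\begin{center}
\emph{Does a low-degree oracle let us make every computation robust, and at what price?}
\end{center}

\subsection{Our Results}

The answer is yes, and we determine the price up to logarithmic factors and a constant in an exponent. Table~\ref{tab} lists the bounds. A \emph{robust simulation} of a computation is an $\eps$-robust computation with the same output for every oracle in a given class.

\begin{table}[ht]
\centering
\caption{Queries made by a robust simulation of $\ell$ queries in $d$ rounds. Here $\eps$ is a constant and the field is sufficiently large. In the third row, $\kappa$ is the overhead of making nonadaptive queries $\eps_0$-robust.}\label{tab}
\small
\begin{tabular}{llll}
\toprule
Result & Setting & Tolerance & Queries\\
\midrule
\cite{YLR19} & degree $k$, $d=1$ & $\eps<1/2$ & $O(k\ell)$\\
Theorem~\ref{thm:rec} & degree $k$ & $\eps<1/2$ & $k\ell\cdot2^{O(\sqrt{\log d})}$\\
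Theorem~\ref{thm:rec} & any class & $\eps<\eps_0/2$ & $\kappa\ell\cdot2^{O(\sqrt{\log d})}$\\
Theorem~\ref{thm:quad} & degree $k$ & $\eps<1/2$ & $O(k^2\ell\log d)$\\
Theorem~\ref{thm:rand} & degree $k$, randomized & $\eps<1/2$ & $O(k\ell)$\\
Theorem~\ref{thm:lb} & degree $k$, lower bound & $\eps>0$ & $\Omega\big(k\ell\min\{k/\log k,\,2^{\Omega(\sqrt{\log d})}\}\big)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Low degree gives robustness.}
Our simulations run in polynomial time, and their threshold of $1/2$ is optimal. Hence a protocol for robust computations that treats each oracle answer as one symbol, such as the hash-tree argument of \cite{CKX26}, applies to all computations with a low-degree oracle. One of the simulations uses the polynomial only to read batches of known queries. It shows that for any class of oracles, if nonadaptive computations can be made robust, then all computations can.

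\paragraph{Adaptivity has a price.}
For $k\le 2^{c\sqrt{\log d}}$, with $c>0$ a constant, adaptivity squares the overhead, from $k$ to about $k^2$. For $k\ge d$ it multiplies the overhead by $2^{\Theta(\sqrt{\log d})}$, which is smaller than every power of $d$ and larger than every power of $\log d$. The prover in the low-degree protocol of \cite{CKX26} needs only $O(k\ell)$ queries, so every route through a robust circuit is more expensive. The lower bound assumes neither linearity nor efficiency. It needs $(k\ell)^{\Omega(1)}$ variables, or only $O(\log(k\ell))$ variables at a polylogarithmic loss.

\paragraph{Randomness removes the price.}
If the simulation may toss coins that the adversary cannot foresee, then $O(k\ell)$ queries suffice for every $d$. Deterministic and randomized coding therefore differ in this model by more than any polylogarithmic factor. In two-party interactive coding, both have constant overhead \cite{Sch96}.

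\paragraph{Outline of the paper.}
Section~\ref{sec:overview} explains the ideas and Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:upper} gives the simulations, Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:concl} lists open questions.

\subsection{Related Work}

\paragraph{Oversight of robust computations.}
Following \cite{CKX26}, Guan, Kalai, Rothblum, and Xi \cite{GKRX26} verify robust computations by rewinding the prover. Goldwasser and Kalai \cite{GK26} prove an impossibility result for publicly verifiable non-interactive arguments for such computations. Li, Xun, Chen, and Brown-Cohen \cite{LXCB26} relate robustness to fractional block sensitivity. To our knowledge, the cost of \emph{producing} robustness from a low-degree oracle has not been studied for adaptive computations.

\paragraph{Self-correction and coded computing.}
Restricting a polynomial to a curve is a classical tool \cite{BF90,GS92}, and it underlies the low-degree protocol of \cite{CKX26}. The closest earlier result is Lagrange coded computing, by Yu et al.\ \cite{YLR19}. It recovers the values at $\ell$ points known in advance from $k(\ell-1)+2A+1$ evaluations, $A$ of which may be wrong. This is our case $d=1$. Our randomized simulation compresses many claims into a claim about one random point of a curve, an idea used for query reduction and accumulation in \cite{KR08,CCS22}.

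\paragraph{Interactive coding.}
In Schulman's setting \cite{Sch92,Sch96} both parties encode their messages. Our second party has no memory and only evaluates a polynomial. We borrow several ideas from this literature: checks at many scales \cite{Sch92}, a backtracking walk with padding at its end \cite{FRPU94}, the dyadic tree code of Evans, Klugerman, and Schulman (see \cite{Sch03}), and a log that is only ever extended \cite{BR11}.

\section{Technical Overview}\label{sec:overview}

\subsection{Robust simulations}

\paragraph{A starting point: one curve.}
If all $\ell$ queries are known, pass a curve $G$ of degree less than $\ell$ through them. The restriction $O\circ G$ of the oracle has degree less than $k\ell$, so we can query $O(k\ell)$ points of the curve and decode.

\paragraph{First attempt.}
With adaptivity, we can only draw curves through queries we have already reached. We might check each block of $2^j$ rounds with a curve, and redo the block if the check fails. But each scale $j$ then receives only a $1/\log d$ share of the queries. The adversary can afford to corrupt a long range of scales entirely, so that errors surface only after much work has been wasted.

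\paragraph{Two fixes.}
The first fix uses $J$ scales with ratio $g$, each a constant factor more expensive than the one below. Procedures have no fixed length, and run until they have gathered enough evidence. An adversary who attacks a cheap scale keeps the simulation at that scale and pays for all the time spent there. The overhead is $kg\cdot2^{O(J)}$ subject to $g^J\ge d$, which gives $k\cdot 2^{O(\sqrt{\log d})}$.

The second fix makes every query serve all scales. At each step we collect the points that the curves of all scales want to query, and read them along one further curve. The two layers of curves cost a factor $k$ each.

\subsection{The lower bound}

The hard computation chases pointers. The adversary never retracts an answer, but it may revise which polynomial is the true one. Adding a polynomial $p$ that is nonzero at an old pointer cancels all later progress. The price is one lie for each query at which $p$ does not vanish.

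Any family of queries splits into about $k$ linearly independent sets, on which $p$ can be made to vanish, and a \emph{dense} part spanning few dimensions. Only the dense part protects the pointers. However, a family that is dense within a short time window spans too few dimensions to contain a typical pointer from a window $g$ times longer. At the longer scale, a single linear factor of $p$ removes it.

So at each scale the simulation must supply a new dense family, at least a constant fraction as large as the earlier ones, or the adversary cancels the window. Overhead $Kk$ allows only $O(\log K)$ such scales, and we can take $g\approx K$. This forces $K^{O(\log K)}\ge d$. The argument spends $g$ linear factors, so it stops at $K\approx k$, where the second fix becomes available.

\section{Preliminaries}\label{sec:prelim}

Logarithms are to base $2$. Let $\FF$ be a finite field, and let $\Pk$ be the class of polynomials $\FF^m\to\FF$ of total degree at most $k$, where $k\ge1$. As in \cite{CKX26}, such an oracle can be queried at every field point. One field element counts as one answer.

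\subsection{Oracle Algorithms and Robustness}

Algorithms are deterministic unless stated otherwise, and we suppress their input. An algorithm has \emph{$d$ rounds and width $w$} if it asks $d$ \emph{batches} of $w$ queries, each batch a function of the earlier answers. We write $\ell=dw$ and assume $d\ge2$. This loses only constant factors: a circuit with $\ell$ oracle gates in $d$ levels is an algorithm with at most $2d$ rounds and width $\lceil\ell/d\rceil$.

A \emph{transcript} is a sequence of rounds with arbitrary answers, in which each batch is the one the algorithm asks given the earlier answers. We allow dummy rounds after round $d$. An answer that differs from the value of the oracle $O$ is a \emph{lie}. A part of a transcript is \emph{true} if it contains no lie, and \emph{false} otherwise.

\begin{definition}[Robust simulation]
Let $\cO$ be a class of oracles. An algorithm $C'$ that makes exactly $L\ge1$ queries is an \emph{$\eps$-robust simulation} of $C$ over $\cO$ if, for every $O\in\cO$, every run of $C'$ with at most $\eps L$ lies outputs $C^O$.
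\end{definition}

Equivalently, for each $O\in\cO$, the algorithm $C'$ computes $C^O$ and is $\eps$-robust in the sense of \cite{CKX26}. The threshold $1/2$ cannot be passed over $\Pk$: with $\lceil L/2\rceil$ lies allowed, the constant polynomials $0$ and $1$ can produce the same run.

\subsection{Scores and Votes}

Fix $\eps$ and a rate $\rho\in(\eps,1/2)$, and put $\theta=1-\eps/\rho$. The \emph{score} of a stretch of $T$ answers containing $A$ lies is $T-A/\rho$. Scores add, and
\begin{equation}\label{eq:score}
\text{a run of $L$ answers with at most $\eps L$ lies has score at least $\theta L$.}
\end{equation}

\begin{definition}[Mass and slack]
Consider a procedure, not necessarily halting, whose outputs are classified as right or wrong. It has \emph{mass $\mu$ and slack $\gamma$} if, for every oracle in the class and every run,
\begin{enumerate}
\item every prefix of the run has score at most $2\mu$;
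\item if it halts with a right output, its score is at most $(1-\gamma)\mu$; and
\item if it halts with a wrong output, its score is at most $-(1+\gamma)\mu$.
\end{enumerate}
When no slack is mentioned, we mean slack $0$.
\end{definition}

\begin{definition}[Votes]
Let $\kappa$ be a positive integer and $\gamma\in(0,1/2)$. A class has \emph{votes of cost $\kappa$} if, for every set $X$ of at most $n$ queries and every integer $\mu\ge\kappa n/\gamma$, there is a procedure $\Vote(X,\mu)$ of mass $\mu$ and slack $\gamma$ that outputs a function on $X$. The right output is $O|_X$. We write $u=\lceil1/\gamma\rceil\ge3$.
\end{definition}

Every simulation below is cut off after $L$ queries. For $\Pk$ we assume $|\FF|\ge L$, so that no procedure runs out of field elements. We use the Berlekamp--Welch algorithm, which efficiently recovers a univariate polynomial of degree less than $D$ from $T$ values of which at most $(T-D)/2$ are wrong.

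\begin{lemma}[Votes along a curve]\label{lem:curve}
Let $\eps<1/2$, $\rho=\eps/2+1/4$, and $\gamma=1/2-\rho$. Let $G:\FF\to\FF^m$ be a curve of degree less than $n$, and let $\mu\ge kn/\gamma$. Over $\Pk$ there is an efficient procedure of mass $\mu$ and slack $\gamma$ that outputs a polynomial $f$ of degree at most $k(n-1)$, the right output being $O\circ G$. It makes at least $\mu/2$ queries before halting. In particular, $\Pk$ has votes of cost $k$.
\end{lemma}

\begin{proof}
Put $D=k(n-1)\le\gamma\mu-1$ and $h=\lfloor(1-\gamma)\mu\rfloor$. Since $\gamma\le1/4$ and $\gamma\mu\ge1$, we have $h\ge\mu/2>D$. Query $G$ at distinct parameters. Stop as soon as some $f$ of degree at most $D$ agrees with $P$ answers and disagrees with $Q$ answers, where $P-Q\ge h$. As $h>D$, Berlekamp--Welch finds such an $f$ when there is one.

For $f=O\circ G$ we have $P-Q=T-2A$, and this changes by one with each query. So every prefix has score at most $T-2A\le h\le(1-\gamma)\mu$. If the output is wrong, it agrees with $O\circ G$ at no more than $D$ parameters, so $A\ge P-D$. Also $T\le2P-h$ and $P\ge h$. The score is therefore at most
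\[
2P-h-\frac{P-D}{\rho}\le h-\frac{h-D}{\rho}\le(1-\gamma)\mu-\frac{(1-2\gamma)\mu}{\rho}=-(1+\gamma)\mu.
\]
To vote on a set $X$, interpolate $G$ through $X$ and read the values from $f$.
\end{proof}

\begin{lemma}[Votes from batch readers]\label{lem:batch}
Suppose that for every list of $n$ queries, the nonadaptive algorithm returning their answers has an $\eps_0$-robust simulation over $\cO$ with exactly $\kappa n$ queries. If $\eps<\eps_0/2$, then $\cO$ has votes of cost $\kappa$, for some $\rho,\gamma$ depending only on $\eps,\eps_0$.
\end{lemma}

\begin{proof}
Choose $\rho\in(\eps,\eps_0/2)$, and then $\gamma$ with $(\eps_0/\rho-1)(1-2\gamma)\ge1+\gamma$. Pad $X$ to a list of length $\lfloor(1-\gamma)\mu/\kappa\rfloor\ge n$ and run the simulation. Its length $T$ satisfies $(1-2\gamma)\mu\le T\le(1-\gamma)\mu$, and no prefix has score above $T$. A wrong output requires $A>\eps_0T$, so its score is at most $-(\eps_0/\rho-1)T\le-(1+\gamma)\mu$.
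\end{proof}

\subsection{Dense and Independent Families}

Families of vectors may contain repetitions. Fix an integer $r\ge1$, and call a family $R$ \emph{dense} if $\rank R\le|R|/r$. A union of disjoint dense families is dense. The Rado--Horn theorem \cite{Hor55,Edm65} states that a finite family can be partitioned into $r$ linearly independent subfamilies if every subfamily $Y$ satisfies $|Y|\le r\cdot\rank Y$.

\begin{lemma}\label{lem:dense}
Every finite family $Z$ of vectors has a dense subfamily $R$ with the following property. For every vector $x\ne0$, some product of at most $2r$ linear forms is nonzero at $x$ and vanishes at every member of $Z\setminus R$ that is not a multiple of $x$.
\end{lemma}

\begin{proof}
Let $R$ be a maximal dense subfamily, possibly empty. No nonempty subfamily of $Z\setminus R$ is dense, so $Z\setminus R$ splits into $r$ independent families. Let $I$ be one of them, with any multiple of $x$ removed. If $x\notin\spn I$, one linear form vanishes on $I$ and not at $x$. Otherwise the expansion of $x$ in the basis $I$ has at least two nonzero coefficients. The product of the two corresponding coordinate forms vanishes on $I$ and not at $x$. Multiply over the $r$ families.
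\end{proof}

\section{Robust Simulations}\label{sec:upper}

Over $\Pk$, the three simulations in this section run in time polynomial in $L$, $m$, $\log|\FF|$, and the running time of $C$. Besides running $C$, they only interpolate and decode Reed--Solomon codes. Hidden constants depend only on $\eps$ and $\eps_0$.

\subsection{A Simulation with Almost Linear Cost}

\begin{theorem}\label{thm:rec}
Let $C$ have $d$ rounds and width $w$.
\begin{itemize}
\item For $\eps<1/2$, $C$ has an $\eps$-robust simulation over $\Pk$ with $k\ell\cdot2^{O(\sqrt{\log d})}$ queries.
\item For $\cO$, $\kappa$, and $\eps$ as in Lemma~\ref{lem:batch}, $C$ has an $\eps$-robust simulation over $\cO$ with $\kappa\ell\cdot2^{O(\sqrt{\log d})}$ queries.
\end{itemize}
\end{theorem}

\begin{figure}[ht]
\fbox{\begin{minipage}{0.97\linewidth}
\textbf{Parameters:} $J=\lceil\sqrt{\log d}\rceil$, $g=2^J$, $\mu_0=u\kappa wg$, and $\mu_{a+1}=u(2u+1)g\mu_a$.

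\medskip
$\Ext_0(\sigma)$: Vote with mass $\mu_0$ on the batch following the transcript $\sigma$. Output this round.

\medskip
$\Step_a(\sigma,\pi)$: Set $B\gets\Ext_a(\sigma\pi)$ and $q\gets0$. While $|q|<u$, vote with mass $\mu_a$ on all queries in $\pi$ and $B$, and apply the first rule that fits:
\begin{enumerate}
\item If the vote contradicts $\pi$, decrease $q$ by one.
\item If the vote agrees with $B$, increase $q$ by one.
\item If $q\ne0$, move $q$ one unit toward $0$.
\item Otherwise, set $B\gets\Ext_a(\sigma\pi)$.
\end{enumerate}
Output $B$ if $q=u$, and output ``pop'' if $q=-u$.

\medskip
$\Ext_{a+1}(\sigma)$: Keep a stack, initially empty. Its lowest $g$ entries are blocks of $g^a$ rounds, and any higher entries are blanks. Let $\pi$ be the concatenation of its blocks. Repeat until the height is $H=(2u+1)g$, and then output $\pi$:
\begin{itemize}
\item If the height is less than $g$, run $\Step_a(\sigma,\pi)$. Push its block or pop, as it instructs. Popping an empty stack does nothing.
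\item Otherwise, vote with mass $u\mu_a$ on all queries in $\pi$. Push a blank if the vote agrees with $\pi$, and pop if it does not.
\end{itemize}
\end{minipage}}
\caption{The recursive simulation}\label{fig:rec}
\end{figure}

\begin{proof}
In both cases the class has votes of cost $\kappa$, where $\kappa=k$ in the first. Figure~\ref{fig:rec} defines the procedures. Each vote at level $a$ concerns at most $wg^{a+1}$ queries, and $\mu_a\ge u\kappa wg^{a+1}$, so all the votes exist.

The procedure $\Ext_a(\sigma)$ continues $\sigma$ by $g^a$ rounds. Its output is right if these new rounds are true, whether or not $\sigma$ is. The right output of $\Step_a(\sigma,\pi)$ is ``pop'' if $\pi$ is false, and the true next block if $\pi$ is true. We use two claims.

\begin{claim}\label{clm:step}
If $\Ext_a$ has mass $\mu_a$, then $\Step_a$ has mass $u\mu_a$.
\end{claim}

\begin{claim}\label{clm:ext}
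If $\Step_a$ has mass $u\mu_a$, then $\Ext_{a+1}$ has mass $\mu_{a+1}$.
\end{claim}

\paragraph{Robustness.}
By the claims and induction, $\Ext_J$ has mass $\mu_J$. It outputs $g^J\ge d$ rounds. Run it repeatedly from the empty transcript, stopping after $L=\mu_J\lceil3/\theta\rceil$ queries. By \eqref{eq:score} the total score is at least $3\mu_J$, and an unfinished call contributes at most $2\mu_J$. So right calls outnumber wrong calls. The majority output is the true transcript, which determines $C^O$.

\paragraph{Efficiency.}
Since $g^J=2^{J^2}\le d\cdot2^{2J}$, we have $\mu_J=u\kappa wg\cdot(u(2u+1))^Jg^J=\kappa\ell\cdot2^{O(J)}$.

\begin{proof}[Proof of Claim~\ref{clm:step}]
Define
\[
\Psi=\begin{cases}
1-q&\text{if $\pi$ is false,}\\
1+q&\text{if $\pi$ and $B$ are true,}\\
-1-|q|&\text{if $\pi$ is true and $B$ is false.}
\end{cases}
\]
We show that after $v$ iterations the score is at most $\mu_a(\Psi-\gamma v)$. This holds after the initial call to $\Ext_a$. Under rules 1--3, a right vote raises $\Psi$ by one, and a wrong vote lowers it by at most one. So these rules preserve the bound.

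Now consider rule 4, where $q=0$. If $\pi$ is false, the vote is wrong. The vote and the new call then have total score at most $-\gamma\mu_a$, and $\Psi$ is unchanged. If $\pi$ is true, then $\Psi_{\rm old}=\pm1$, and the vote is wrong when $\Psi_{\rm old}=1$. So the vote has score at most $\mu_a(-\Psi_{\rm old}-\gamma)$, and the new call has score at most $\mu_a\Psi_{\rm new}$. In both cases the bound is preserved.

On halting, $v\ge u$ and hence $\gamma v\ge1$. We have $\Psi=1+u$ if the output is right and $\Psi\le1-u$ if it is wrong. The score is thus at most $u\mu_a$ or $-u\mu_a$, respectively. Finally, $\Psi\le u$ whenever an iteration starts, so every prefix has score at most $(u+3)\mu_a\le2u\mu_a$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:ext}]
Let $\Phi$ be the number of entries below the lowest false block, minus the number of other entries. If there is no false block, $\Phi$ is the height. A right call raises $\Phi$ by one, and a wrong call lowers it by at most one. So between iterations the score is at most $u\mu_a(\Phi-\gamma v)$, where $v$ counts the votes made at heights at least $g$.

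On halting, $v\ge H-g=2ug$ and hence $\gamma v\ge2g$. We have $\Phi=H$ if the output is right and $\Phi\le2g-H$ if it is wrong. The score is thus at most $u\mu_aH=\mu_{a+1}$ or $-\mu_{a+1}$, respectively. Every prefix has score at most $u\mu_a(H+1)\le2\mu_{a+1}$.
\end{proof}

This proves the theorem.
\end{proof}

\subsection{A Simulation with Cost Quadratic in the Degree}

\begin{theorem}\label{thm:quad}
For $\eps<1/2$, every algorithm $C$ with $d$ rounds and width $w$ has an $\eps$-robust simulation over $\Pk$ with $O(k^2\ell\log d)$ queries.
\end{theorem}

\begin{figure}[ht]
\fbox{\begin{minipage}{0.97\linewidth}
\textbf{Parameters:} $E=\lceil(d+3)/\theta\rceil$, $n=4ukw(\lfloor\log(2E+1)\rfloor+1)$, $\mu=ukn$, and $L=\mu E$.

\medskip
\textbf{Notation:} We keep a log $X_1,X_2,\ldots$ of batches. A dyadic interval $I=\{i2^j+1,\ldots,(i+1)2^j\}$ is \emph{active} at the $4u|I|$ steps beginning with step $\max I$. At step $\max I$ we fix a curve $G_I$ of degree less than $w|I|$ through the batches $X_s$, $s\in I$.

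\medskip
\textbf{Guessing:} For $s\le t$, let $b$ be the largest power of two not exceeding $\max\{1,\gamma(t-s+1)/2\}$. Let $I$ be the dyadic interval of length $b$ containing $s$. Decode $O\circ G_I$ from the values obtained for it through step $t$. The resulting values on $X_s$ are $\Guess(s,t)$; use zeros if decoding fails.

\medskip
\textbf{Replay after step $t$:} Run $C$ from the beginning. Answer a batch with $\Guess(s,t)$, where $s\le t$ is its first position in the log. Stop at a batch that is missing from the log.

\medskip
\textbf{Step $t=1,2,\ldots$:}
\begin{enumerate}
\item Let $X_t$ be the missing batch at which the replay after step $t-1$ stops. If that replay completes all $d$ rounds, let $X_t=X_1$.
\item For each active $I$, take the points of $G_I$ at $kw$ parameters not yet used for $I$. Make one vote of mass $\mu$ on all these points together.
\end{enumerate}
Stop after $L$ queries. Output the result of the replay after the last completed step.
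\end{minipage}}
\caption{The simulation with two layers of curves}\label{fig:quad}
\end{figure}

\begin{proof}
The simulation is in Figure~\ref{fig:quad}.

\paragraph{Efficiency.}
A completed vote makes at least $\mu/2$ queries, so at most $2E+1$ steps begin. At most $4u$ intervals of each length are active at a step. Each vote therefore concerns at most $n$ points, and Lemma~\ref{lem:curve} applies. We have $L=O(k^2wd\log d)$.

\paragraph{Robustness.}
Let $\xi_t=1$ if the vote of step $t$ is right, and $\xi_t=-1$ otherwise. Put $M(t)=\sum_{s\le t}(\xi_s-\gamma)$, with $M(0)=0$.

\begin{claim}\label{clm:guess}
If $s\le t$ and $M(t)>M(s-1)$, then $\Guess(s,t)$ is correct.
\end{claim}

Assume the claim. The score through step $t$ is at most $\mu M(t)$. By \eqref{eq:score}, the last completed step $t_{\rm end}$ satisfies $M(t_{\rm end})\ge d+1$. Call $t\ge1$ a \emph{record} if $M(t)>M(t')$ for all $t'<t$. The running maximum of $M$ grows only at records, each time by less than one. So there are at least $d$ records. If $t^*$ is the $d$th, then $M(s-1)\le d$ for all $s\le t^*$.

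At a record all guesses are correct, so the replay follows the true computation. The first true batch missing from the log, if any, is added at the next step. Since $X_1$ is the first true batch, all $d$ true batches appear by position $t^*$. For $s\le t^*$ we have $M(t_{\rm end})>M(s-1)$. Hence the final replay answers every true batch correctly and outputs $C^O$.

\begin{proof}[Proof of Claim~\ref{clm:guess}]
Let $\Delta=t-s+1$. The choice of $b$ gives $b\le\Delta\le4ub$ and $2(b-1)\le\gamma\Delta$. As $s\le\max I\le s+b-1$, the interval $I$ is active at every step from $\max I$ to $t$. Say $P$ of these steps are right and $Q$ are wrong. By hypothesis $\sum_{i=s}^t\xi_i>\gamma\Delta\ge2(b-1)$. Dropping at most $b-1$ terms gives $P-Q\ge b$.

We hold $kw(P+Q)$ values of $O\circ G_I$, whose degree is less than $kwb$. At most $kwQ\le(kw(P+Q)-kwb)/2$ of them are wrong, so decoding succeeds.
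\end{proof}

This proves the theorem.
\end{proof}

\subsection{A Randomized Simulation with Linear Cost}

Here the oracle is fixed in advance. The adversary supplies answers one at a time, and sees all coins tossed so far.

\begin{theorem}\label{thm:rand}
For $\eps<1/2$, every algorithm $C$ with $d$ rounds and width $w$ has a randomized simulation with $L=O(k\ell)$ queries and the following guarantee. For every $O\in\Pk$ and every adversary that tells at most $\eps L$ lies, it outputs $C^O$ except with probability $L/|\FF|$.
\end{theorem}

\begin{proof}
Put $\mu=uk(w+1)$ and $L=\mu\lceil(d+2)/\theta\rceil$. Keep a stack of rounds forming a transcript, each carrying a \emph{checkpoint} $(z,v)\in\FF^m\times\FF$. Repeat the following until $L$ queries are made.
\begin{enumerate}
\item Take a curve $G$ of degree at most $w$ through the next batch. If the stack is nonempty, also require $G(0)=z$, where $(z,v)$ is the top checkpoint. Obtain $f$ from Lemma~\ref{lem:curve} with mass $\mu$.
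\item If the stack is nonempty and $f(0)\ne v$, pop. Otherwise push the next round, with answers read from $f$ and checkpoint $(G(\alpha),f(\alpha))$ for a fresh uniform $\alpha\in\FF$.
\end{enumerate}

A wrong $f$ satisfies $f(\alpha)=O(G(\alpha))$ with probability at most $kw/|\FF|$. At most $2L/\mu\le L/(kw)$ votes are completed, so except with probability $L/|\FF|$ this never happens. In that case an entry has $v=O(z)$ exactly when a right vote pushed it. Call such entries good, and the others bad.

A right vote pops a bad top entry, and otherwise pushes a good one. So the good entries form the bottom of the stack. Their number minus the number of bad entries rises by one with each right vote, and falls by at most one with each wrong vote. By \eqref{eq:score}, right votes outnumber wrong votes by at least $d$. Thus the lowest $d$ entries are the true transcript.
\end{proof}

\section{A Lower Bound for Robust Simulation}\label{sec:lower}

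\begin{theorem}\label{thm:lb}
For every $\eps\in(0,1/2)$ there are $c,c'>0$ such that the following holds. Let $w,e\ge1$, $d\ge c'$, and $k\ge c'e$ be integers. Put $\ell=dw$, $r=\lfloor k/(4e)\rfloor$, and $N=k^2\ell^4$, and suppose that $|\FF|\ge N$ and $m\ge e\lceil N^{1/e}\rceil$. Then there is an explicit algorithm $C$ with $d$ rounds and width $w$ for which every $\eps$-robust simulation over $\Pk$ makes at least
\[
c\,r\ell\cdot\min\big\{r/\log r,\;2^{c\sqrt{\log d}}\big\}
\]
queries.
\end{theorem}

For constant $e$ we have $r=\Theta(k)$, and $O((k\ell)^{4/e})$ variables suffice. For $e=\lceil\log N\rceil$, only $2\lceil\log N\rceil$ variables are needed.

\begin{proof}
Identify a point $z\in\FF^m$ with the vector of values at $z$ of all monomials of degree at most $e$. Span, rank, and density refer to these vectors, and a linear form is a polynomial of degree at most $e$. The monomials include $1$ and the coordinates, so distinct points are not multiples of each other.

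\paragraph{The hard algorithm.}
Let $b=\lceil N^{1/e}\rceil$. For $y\in\FF$, let $\Gamma(y)\in\FF^m$ have coordinates $y^{ib^j}$ for $0\le i<b$ and $0\le j<e$, padded with zeros. Writing exponents in base $b$ expresses each of $1,y,\ldots,y^{N-1}$ as a monomial of degree at most $e$ in these coordinates. By the Vandermonde determinant, any $N$ distinct values of $y$ give linearly independent points $\Gamma(y)$.

Fix $W\subseteq\FF$ of size $w$, and let $X(s)=(\Gamma(s+\beta))_{\beta\in W}$. The algorithm $C$ starts with $s_0=0$. In round $i$ it queries $X_i=X(s_{i-1})$ and lets $s_i$ be the sum of the answers. It outputs whether $s_d=0$. For a given oracle, we define $X_i$ and $s_i$ by the same rule for all $i\ge1$.

\paragraph{Parameters.}
For a small constant $c_1=c_1(\eps)\le1$, set
\[
K=\Big\lfloor\min\Big\{\frac{c_1r}{\log r},\,2^{c_1\sqrt{\log d}}\Big\}\Big\rfloor,\quad
\eta=\frac\eps4,\quad
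J=\big\lceil\log_{1+\eta}(6K)\big\rceil,\quad
\zeta=\frac{\eta}{J+1},\quad
g=\Big\lceil\frac{6K}{\zeta}\Big\rceil.
\]
If $K\ge2$, then $J=O_\eps(\log K)$ and $g=O_\eps(K\log K)$. So taking $c_1$ small and then $c'$ large ensures
\[
2\le K\le r,\qquad g\le r,\qquad 3g^{J+1}\le d.
\]
Suppose that an $\eps$-robust simulation $C'$ makes $L\le Kr\ell$ queries. A contradiction will prove the theorem with $c=c_1/2$. For $0\le a\le J$ put
\[
S_a=g^a\big\lfloor d/(3g^J)\big\rfloor,\qquad T_a=6KrwS_a.
\]
Then $S_0\ge g\ge1+1/\zeta$, $d/6\le S_J\le d/3$, and $T_J\ge L$.

\paragraph{States and episodes.}
Given points $z_1,z_2,\ldots$ and an oracle $O$, let
\[
V(t,i)=\spn(z_1,\ldots,z_t,X_1,\ldots,X_i).
\]
A batch is \emph{free} over a subspace if its $w$ points are linearly independent modulo that subspace.

A \emph{state} at time $t$ has three parts. The first is a history: the first $t$ queries $z_1,\ldots,z_t$ of a run of $C'$, with their answers. The second is a \emph{hypothesis} $O\in\Pk$. The third is a list of times $1\le\tau_1<\cdots<\tau_j\le t$ such that
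\begin{itemize}
\item $X_i$ is free over $V(\tau_i-1,i-1)$ for every $i\le j$, and
\item $X_{j+1}$ is free over $V(t,j)$.
\end{itemize}
We say that $j$ rounds have been \emph{conceded}. The points of all conceded batches are jointly linearly independent. The initial state has $t=j=0$ and $O=0$.

An \emph{episode} of length $T$ leads from a state at time $t$ to a state at time $t+T$. It must extend the history, extend the list only by times greater than $t$, and preserve the values of the hypothesis at $z_1,\ldots,z_t$. Its \emph{gain} is the number of newly conceded rounds. Its \emph{lies} are those of its $T$ answers that differ from its final hypothesis. When episodes are concatenated, gains and numbers of lies add.

We use two claims.

\begin{claim}\label{clm:redirect}
Let $z_1,\ldots,z_t$ be points with $t\le L$, and let $O\in\Pk$. Suppose that $X_i$ is free over $V(\tau-1,i-1)$, where $1\le i\le\max\{L,d\}$ and $1\le\tau\le t+1$. Let $p$ be a product of at most $3r$ linear forms that is nonzero at some $x\in X_i$. Then for every $s\in\FF$ there is $O'\in\Pk$ that has the same $X_1,\ldots,X_i$, has $s_i=s$, and agrees with $O$ at $z_1,\ldots,z_{\tau-1}$ and at every zero of $p$. Moreover, $s$ can be chosen to make the new $X_{i+1}$ free over $V(t,i)$.
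\end{claim}

\begin{claim}\label{clm:main}
Let $0\le a\le J$ and $0\le\Lambda\le\eta rw(1+\eta)^a$. From every state at time $t$, and for every integer $0\le T\le\min\{T_a,L-t\}$, there is an episode of length $T$, with gain $n$ and $A$ lies, and a dense subfamily $B$ of its queries, such that
\begin{equation}\label{eq:main}
A+\Lambda(n-S_a)\le\eta|B|+(a+1)\zeta T.
\end{equation}
\end{claim}

\paragraph{The contradiction.}
Apply Claim~\ref{clm:main} to the initial state with $a=J$, $T=L$, and $\Lambda=6\eta L/d$. This is allowed because $\Lambda\le6K\eta rw$. We obtain $A+\Lambda(n-d/3)\le2\eta L$, that is,
\[
A+\frac{6\eta L}{d}\,n\le4\eta L.
\]
Hence $A\le\eps L$ and $n\le2d/3<d$.

Now apply Claim~\ref{clm:redirect} with $t=L$, $\tau=L+1$, and $p=1$ for $i=n+1,\ldots,d-1$ in turn, each time making the next batch free. Then apply it with $i=d$, once with $s=0$ and once with $s=1$. The two resulting oracles agree with the hypothesis at all $L$ queries, so the same run of $C'$ has at most $\eps L$ lies for each. But $C$ has different outputs on them, a contradiction.

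\begin{proof}[Proof of Claim~\ref{clm:redirect}]
By freeness, some linear form $\lambda$ has $\lambda(x)=1$ and vanishes on $V(\tau-1,i-1)$ and on the rest of $X_i$. Let $O'=O+\alpha\lambda p$ for $\alpha\in\FF$. The added term has degree at most $(3r+1)e\le k$. It vanishes at $z_1,\ldots,z_{\tau-1}$, on $X_1,\ldots,X_{i-1}$, and at the zeros of $p$. So $X_1,\ldots,X_i$ are unchanged, while $s_i$ moves by $\alpha p(x)$ and can take any value.

For the last statement, let $D=\dim V(t,i)$. Since $t,i\le r^2\ell$, we have $(D+1)w^2\le3r^2\ell w^3\le N$. Greedily choose $D+1$ values of $s$ with pairwise disjoint sets $s+W$; each choice excludes at most $w^2$ values. The resulting batches $X(s)$ contain at most $N$ points, so they are jointly independent. If none were free, the span of each would contain a nonzero vector of $V(t,i)$. These would be $D+1$ independent vectors in a space of dimension $D$.
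\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:main}]
Claim~\ref{clm:redirect} gives the adversary two moves.

\emph{Answering.} Take a state at time $t$ with $j$ conceded rounds, and let $z_{t+1}$ be the next query. Apply Claim~\ref{clm:redirect} to $z_1,\ldots,z_{t+1}$ with $i=j+1$, $\tau=t+1$, and $p=1$. Set $\tau_{j+1}=t+1$ and answer according to the new hypothesis. This is an episode of length one with no lies.

\emph{Cancelling.} Take an episode, a point $x$ in the $i'$th round that it concedes, and a product $p$ of at most $3r$ linear forms with $p(x)\ne0$. Say this is round $i$ overall. Apply Claim~\ref{clm:redirect} to the final state with $\tau=\tau_i$, and delete all later times from the list. The result is an episode with the same history and with gain $i'$. Each new lie is at a query of the episode where $p\ne0$.

We now argue by induction on $a$.

\emph{Base case.} Answer $T$ queries, obtaining an episode with gain $n$ and no lies. Let $B$ be the dense subfamily of its queries given by Lemma~\ref{lem:dense}, and put $S=S_0+\lfloor|B|/(rw)\rfloor$. Since $\Lambda(S-S_0)\le\eta|B|$, any episode with these queries, gain at most $S$, and at most $\zeta T$ lies satisfies \eqref{eq:main}. So we are done if $n\le S$.

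Otherwise, consider the $Sw$ independent points in the first $S$ newly conceded rounds. At most $|B|/r$ of them lie in $\spn B$, so at least $(S_0-1)w\ge1/\zeta$ lie outside. One of the latter, say $x$, occurs at most $\zeta T$ times among the queries of the episode. Multiply the product given by Lemma~\ref{lem:dense} by a linear form that vanishes on $B$ and not at $x$. The result has at most $2r+1\le3r$ factors, and vanishes at every query of the episode other than $x$. Cancelling with it gives gain at most $S$ and at most $\zeta T$ lies.

\emph{Inductive step.} Consider level $a+1$ with multiplier $\Lambda'$. Put $\Lambda=\Lambda'/(1+\eta)$ and $S=S_{a+1}=gS_a$. Split the length $T\le gT_a$ into $g$ parts, each at most $T_a$. Apply the inductive hypothesis with $\Lambda$ to the parts in succession, obtaining dense families $B_1,\ldots,B_g$ with union $B$. The concatenated episode satisfies
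\begin{equation}\label{eq:sum}
A+\Lambda(n-S)\le\eta|B|+(a+1)\zeta T.
\end{equation}
Apply Lemma~\ref{lem:dense} to its queries outside $B$, obtaining a dense family $R$. We prove \eqref{eq:main} at level $a+1$ for the dense family $B\cup R$. There are two cases.

If $|R|\ge\Lambda(n-S)$, keep the episode. Adding $\eta\Lambda(n-S)\le\eta|R|$ to \eqref{eq:sum} gives
\[
A+\Lambda'(n-S)\le\eta|B\cup R|+(a+1)\zeta T,
\]
which suffices.

If $|R|<\Lambda(n-S)$, then $n>S$. Choose $x$ uniformly from the $Sw$ independent points in the first $S$ newly conceded rounds. Let $p$ be the product given by Lemma~\ref{lem:dense}, times one more linear form for each $h$ with $x\notin\spn B_h$, chosen to vanish on $B_h$ and not at $x$. Then $p(x)\ne0$, and $p$ has at most $2r+g\le3r$ factors. Consider a query $z$ of the episode outside $R$.
\begin{itemize}
\item If $z$ is outside $B$, then $p(z)\ne0$ only if $z=x$. This has probability at most $1/(Sw)\le\zeta$.
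\item If $z$ is in $B_h$, then $p(z)\ne0$ only if $x\in\spn B_h$. This has probability at most
\[
\frac{\rank B_h}{Sw}\le\frac{T_a}{r\cdot gS_aw}=\frac{6K}{g}\le\zeta.
\]
\end{itemize}
So for some $x$, the polynomial $p$ is nonzero at no more than $|R|+\zeta T$ queries of the episode. Cancelling with it gives gain $n'\le S$ and $A'\le A+|R|+\zeta T$ lies. By \eqref{eq:sum},
\[
A'+\Lambda'(n'-S)\le A+\Lambda(n-S)+\zeta T\le\eta|B\cup R|+(a+2)\zeta T.\qedhere
\]
\end{proof}

This proves the theorem.
\end{proof}

\section{Conclusion}\label{sec:concl}

With a low-degree oracle, every computation can be made robust. Adaptivity raises the deterministic cost by a factor of about $\min\{k,2^{\Theta(\sqrt{\log d})}\}$. Several questions remain.

\begin{itemize}
\item \textbf{Constant degree.} Our bounds leave a gap of $\log d$ when $k$ is constant. Do $O(\ell)$ queries suffice for quadratic oracles?
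\item \textbf{The exponent.} For large $k$, the constants in the exponents of Theorems~\ref{thm:rec} and~\ref{thm:lb} do not match. How does the right constant depend on $\eps$?
\item \textbf{Rounds.} The statistically sound protocol of \cite{CKX26} becomes more expensive as the number of rounds grows. Can our query bounds be achieved by simulations with $O(d)$ rounds?
\item \textbf{Other oracles.} By Theorem~\ref{thm:rec}, it is enough to read batches robustly. Which models of human judgment or of learned predictors allow this?
\end{itemize}

\begin{thebibliography}{GKRX26}
\small
\bibitem[BCG25]{BCG25} A.~Barbara, A.~Chiesa, and Z.~Guan. Relativized succinct arguments in the ROM do not exist. TCC, 2025.
\bibitem[BF90]{BF90} D.~Beaver and J.~Feigenbaum. Hiding instances in multioracle queries. STACS, 1990.
\bibitem[BIP24]{BIP24} J.~Brown-Cohen, G.~Irving, and G.~Piliouras. Scalable AI safety via doubly-efficient debate. ICML, 2024.
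\bibitem[BR11]{BR11} M.~Braverman and A.~Rao. Towards coding for maximum errors in interactive communication. STOC, 2011.
\bibitem[CCS22]{CCS22} M.~Chen, A.~Chiesa, and N.~Spooner. On succinct non-interactive arguments in relativized worlds. EUROCRYPT, 2022.
\bibitem[CKX26]{CKX26} L.~Chen, Y.~T.~Kalai, and Z.~Xi. How to avoid debate: Scalable AI safety via doubly-efficient interactive proofs. arXiv:2607.03561, 2026.
\bibitem[Edm65]{Edm65} J.~Edmonds. Minimum partition of a matroid into independent subsets. J.~Res.\ Nat.\ Bur.\ Standards 69B, 1965.
\bibitem[FRPU94]{FRPU94} U.~Feige, P.~Raghavan, D.~Peleg, and E.~Upfal. Computing with noisy information. SIAM J.~Comput.\ 23(5), 1994.
\bibitem[GK26]{GK26} S.~Goldwasser and Y.~Kalai. Incrementally verifiable oracle aided computation. arXiv:2611.14698, 2026.
\bibitem[GKRX26]{GKRX26} Z.~Guan, Y.~T.~Kalai, R.~Rothblum, and Z.~Xi. Efficient scalable oversight via rewinding. arXiv:2610.40535, 2026.
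\bibitem[GS92]{GS92} P.~Gemmell and M.~Sudan. Highly resilient correctors for polynomials. Inform.\ Process.\ Lett.\ 43(4), 1992.
\bibitem[Hor55]{Hor55} A.~Horn. A characterization of unions of linearly independent sets. J.~London Math.\ Soc.\ 30, 1955.
\bibitem[ICA18]{ICA18} G.~Irving, P.~Christiano, and D.~Amodei. AI safety via debate. arXiv:1805.00899, 2018.
\bibitem[KR08]{KR08} Y.~T.~Kalai and R.~Raz. Interactive PCP. ICALP, 2008.
\bibitem[LXCB26]{LXCB26} J.~Li, Z.~Xun, L.~Chen, and J.~Brown-Cohen. How to have a sensitive debate: An instance-optimal protocol for AI debate. arXiv:2610.02557, 2026.
\bibitem[Sch92]{Sch92} L.~J.~Schulman. Communication on noisy channels: A coding theorem for computation. FOCS, 1992.
\bibitem[Sch96]{Sch96} L.~J.~Schulman. Coding for interactive communication. IEEE Trans.\ Inform.\ Theory 42(6), 1996.
\bibitem[Sch03]{Sch03} L.~J.~Schulman. Postscript to ``Coding for interactive communication.'' Online note, 2003.
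\bibitem[YLR+19]{YLR19} Q.~Yu, S.~Li, N.~Raviv, S.~M.~M.~Kalan, M.~Soltanolkotabi, and S.~Avestimehr. Lagrange coded computing: Optimal design for resiliency, security, and privacy. AISTATS, 2019.
\end{thebibliography}

\end{document}
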